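# On Cross Ratios and the Rate of Scaling of Positive Multidimensional Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn's iteration scales a positive $N$-dimensional matrix to prescribed positive one-dimensional marginals. Let $\vartheta$ be the largest cross ratio of the two-dimensional flattenings of the matrix, and let $\kappa$ be the corresponding Birkhoff ratio. Each sweep is shown to multiply the error in relative entropy by at most $\gamma$, where $\gamma/(1-\gamma)=C\kappa^2/(1-\kappa^2)$ and $C$ is an absolute constant. A second, sublinear estimate depends on the data only through $(1+\log\vartheta)^3$. The first estimate is optimal apart from the value of $C$, and the exponent 3 in the second cannot be lowered. Error bounds in Hilbert's projective metric follow; in these, $N$ affects the constant in front but not the ratio.

## 1. INTRODUCTION

J. Franklin and J. Lorenz [10, Theorem 4] proved that Sinkhorn's iteration for a positive two-dimensional matrix converges in Hilbert's metric with ratio $\kappa^2$. Here $\kappa=(\vartheta^{1/2}-1)/(\vartheta^{1/2}+1)$ is the contraction ratio of G. Birkhoff [2], and $\vartheta$ is the largest cross ratio of the entries. For multidimensional matrices they reproved the existence theorems of R. Bapat [1] and T. E. S. Raghavan [18], but gave no rate.

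In two dimensions there are now spectral estimates involving the limit, by Knight [14] and He [13], and sublinear estimates such as those of Ghosal and Nutz [12]. In $N$ dimensions, Di Marino and Gerolin [8] proved convergence for bounded costs $c$, and Lin, Ho, Cuturi, and Jordan [16] analyzed a greedy variant. The closest earlier result is due to G. Carlier [6]. For the matrix $e^{-c}p_1\otimes\cdots\otimes p_N$ with target marginals $p_i$, he showed that the entropy error decreases with ratio
$$1-N^{-1}e^{-(16N-8)\|c\|_\infty}.$$
Eckstein and Lakhal [9] extended his argument to general linear constraints, with the same dependence in this case.

We show that the cross ratio governs the iteration in every dimension. In Carlier's setting our ratio is at most $1-C^{-1}e^{-2\|c\|_\infty}$. The hypothesis is weaker than a bound on the cost, since $\vartheta$ can stay bounded while the cost grows under every scaling. We also obtain a sublinear rate that is polynomial in $\log\vartheta$. We do not optimize the absolute constants, and for $N=2$ the estimate in [10] remains numerically better.

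Section 2 contains four lemmas. They rest on exchanging coordinates between two independent samples, a device familiar from correlation inequalities [15] and recombination models [5]. We also use Bonami's inequality [3] and standard martingale arguments of Carleson type [11]. Section 3 gives the main theorem, error bounds, and examples showing sharpness.

## 2. CROSS RATIOS OF MULTIDIMENSIONAL MATRICES

NOTATION. Let $X=X_1\times\cdots\times X_N$ be a product of finite sets, $N\ge2$. A positive matrix is a function $A:X\to(0,\infty)$. It is *normalized* if its entries sum to one. We write $B\sim A$ if $B(x)=A(x)\prod_i z_i(x_i)$ with positive vectors $z_i$. Define
$$\vartheta=\vartheta(A)=\max\frac{A(x)A(y)}{A(x')A(y')},\tag{2.1}$$
where $x,y\in X$, and $(x',y')$ arises from $(x,y)$ by exchanging $x_i$ with $y_i$ for all $i$ in an arbitrary set of indices. Then $\vartheta^{1/2}\le\max A/\min A$, and $B\sim A$ implies $\vartheta(B)=\vartheta(A)$. Put
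$$\lambda=\log\vartheta,\qquad \ell=1+\lambda,\qquad \kappa=\frac{\vartheta^{1/2}-1}{\vartheta^{1/2}+1}=\tanh\frac\lambda4 .$$
The letter $C$ denotes positive absolute constants, which may change from line to line. We will use the elementary bounds
$$\lambda\le C\kappa\ell,\qquad \ell^4\le C\vartheta^{1/2},\qquad \vartheta-1\le C\kappa\ \ (\lambda\le1),\qquad \kappa\ge\tfrac15\ \ (\lambda\ge1).\tag{2.2}$$

For probability vectors $\mu,\nu$ and a function $\phi$, write $\mu(\phi)=\sum\mu\phi$, $\|\phi\|_\mu^2=\mu(\phi^2)$, and
$$D(\mu\|\nu)=\sum\mu\log\frac\mu\nu,\qquad H(\mu,\nu)^2=\sum(\sqrt\mu-\sqrt\nu)^2 .$$
Recall that $H$ is a metric, $H^2$ is jointly convex, and $H^2\le D$. The Cauchy–Schwarz inequality gives
$$|\mu(\phi)-\nu(\phi)|\le H(\mu,\nu)\,(\|\phi\|_\mu+\|\phi\|_\nu).\tag{2.3}$$

For random variables, $\|\cdot\|$ is the $L^2$ norm. Doob's inequality states that $\|\max_j|U_j|\|\le2\|U_N\|$ for a martingale $U_0,\dots,U_N$. If $Y_j\ge0$ is adapted to a filtration $\mathcal F_j$ and $\zeta_j\ge0$, then
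$$\mathbf E\Big[\sum_{j\ge k}\zeta_j\,\Big|\,\mathcal F_k\Big]\le L\ \text{ for all }k\qquad\text{implies}\qquad \mathbf E\sum_jY_j\zeta_j\le L\,\mathbf E\max_jY_j.\tag{2.4}$$
To see this, replace $Y_j$ by its running maximum, write that as the sum of its increments, and condition the term with the $k$th increment on $\mathcal F_k$.

### Exchanging Coordinates

In this section $\pi$ is a normalized positive matrix with cross ratio $\vartheta$ and marginals $\pi_i$. Let $x,y$ have law $\pi$, let $\epsilon$ be uniform on $\{\pm1\}^N$, and let the three be independent. Define $u,v\in X$ by
$$(u_i,v_i)=(x_i,y_i)\ \text{ if }\epsilon_i=1,\qquad (u_i,v_i)=(y_i,x_i)\ \text{ if }\epsilon_i=-1 .$$
Given $(u,v)$, the vector $\epsilon$ has a density $w$ with respect to the uniform law, and $w(\epsilon)$ is proportional to $\pi(x)\pi(y)$. With $M=\max w$, the definition (2.1) gives
$$w(-\epsilon)=w(\epsilon),\qquad M/\vartheta\le w\le M,\qquad 1\le M\le\vartheta.\tag{2.5}$$
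We write $\langle\cdot\rangle$ for expectation given $(u,v)$, and $\langle\cdot\rangle_0$ for the uniform average over $\epsilon$ with $(u,v)$ fixed. Thus $\langle\epsilon_i\rangle=0$. Set
$$g_{ij}=\langle\epsilon_i\epsilon_j\rangle,\qquad g=\Big(\sum_{i<j}g_{ij}^2\Big)^{1/2}.$$
The quantities $M,g_{ij},g$ are functions of $(u,v)$. The first lemma is a form of the known level-one and level-two inequalities [17, Chapter 9].

LEMMA 1. *We have $g\le C\kappa(1+\log M)$, and $\sum_{j\ne i}g_{ij}^2\le e^2\ell$ for each $i$.*

*Proof.* Bonami's inequality [3; 17, Theorem 9.21] states that a polynomial $Q(\epsilon)$ of degree at most $n$ satisfies
$$\langle|Q|^\alpha\rangle_0^{1/\alpha}\le(\alpha-1)^{n/2}\langle Q^2\rangle_0^{1/2}\qquad(\alpha\ge2).$$
Take $Q=\sum_{i<j}g_{ij}\epsilon_i\epsilon_j$ and $\alpha=2+\log M$. Then
$$g^2=\langle Q\rangle\le M^{1/\alpha}\langle|Q|^\alpha\rangle_0^{1/\alpha}\le e(1+\log M)\,g .$$
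Bessel's inequality also gives $g^2\le\langle(w-1)^2\rangle_0\le(\vartheta-1)^2$. The first assertion now follows from (2.2). For the second, repeat the calculation with $Q=\epsilon_i\sum_{j\ne i}g_{ij}\epsilon_j$, whose modulus is that of a polynomial of degree one. ∎

Let $K_j=K_j(x)$ be the conditional law of $x_j$ given $x_{<j}=(x_1,\dots,x_{j-1})$. Put
$$c_j=H(K_j,\pi_j)^2,\qquad \Gamma=4\min\{\lambda,(\vartheta-1)^2\}.$$
Then $\Gamma\le4\ell$ and $\Gamma\le C\kappa^2\ell$.

LEMMA 2. *For $0\le k\le N$ we have $\mathbf E\big[\sum_{j>k}c_j\mid x_{\le k}\big]\le\Gamma$.*

*Proof.* Condition throughout on fixed values of $x_{\le k},y_{\le k},\epsilon_{\le k}$, and let $\mathcal H$ denote Shannon entropy. Given also $(u,v)$, the density of $\epsilon_{>k}$ lies between $\vartheta^{-1}$ and $\vartheta$. Its relative entropy with respect to the uniform law is therefore at most $\Gamma/4$. Since $(x_{<j},y_{<j},u_j)$ is a function of $(\epsilon_{<j},u,v)$, the chain rule gives
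$$\frac\Gamma4\ge\sum_{j>k}\big[\log2-\mathcal H(\epsilon_j\mid\epsilon_{<j},u,v)\big]\ge\sum_{j>k}\big[\log2-\mathcal H(\epsilon_j\mid x_{<j},y_{<j},u_j)\big].$$

Given $x_{<j}$ and $y_{<j}$, the sign $\epsilon_j$ is uniform, and $u_j$ has law $K=K_j(x)$ or $K'=K_j(y)$ according to that sign. With $\bar K=(K+K')/2$, the $j$th term of the last sum is thus the expectation of
$$\tfrac12D(K\|\bar K)+\tfrac12D(K'\|\bar K)\ge\tfrac12H(K,\bar K)^2+\tfrac12H(K',\bar K)^2\ge\tfrac14H(K,K')^2 .$$
Now average over $y_{\le k}$ as well. The mean of $K_j(y)$ is $\pi_j$, so the lemma follows from the convexity of $H^2$. ∎

The next lemma controls all the matrices obtained by scaling the indices one after another.

LEMMA 3. *Let $\pi^0=\pi$, and let $\pi^j(x)=\pi^{j-1}(x)s_j(x_j)^2$, with $s_j>0$, be normalized for $j=1,\dots,N$. Let $p_j$ be the $j$th marginal of $\pi^{j-1}$. Put*
$$Z_j(x)=\prod_{i\le j}s_i(x_i),\qquad h_j=\|s_j-1\|_{p_j},\qquad \eta_j=H(p_j,\pi_j),$$
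$$\delta=\sum_jh_j^2,\qquad \eta^2=\sum_j\eta_j^2,\qquad \xi=\big\|\max_j|Z_j-1|\big\| .$$
*Then $\eta^2\le\Gamma(1+\xi)^2$ and $\xi^2\le C\ell\delta$.*

*Proof.* We have $Z_0=1$, $\mathbf EZ_j^2=1$, and $p_j=\mathbf E[Z_{j-1}^2K_j]$. By convexity, $\eta_j^2\le\mathbf E[Z_{j-1}^2c_j]$. Lemma 2 and (2.4), with $\zeta_{j-1}=c_j$, give the first assertion.

*Small $\delta$.* Assume $\ell\delta\le1/64$. The increment $Z_j-Z_{j-1}$ has norm $h_j$. Subtracting the conditional means $d_j=Z_{j-1}K_j(s_j-1)$ from the increments leaves a martingale, whose maximal modulus has norm at most $2\sqrt\delta$.

Since $p_j(s_j^2)=1$, we have $p_j(s_j-1)=-h_j^2/2$. Hence (2.3) gives
$$|d_j|\le\tfrac12h_j^2Z_{j-1}+(\sqrt{c_j}+\eta_j)\,a_j,\qquad a_j=Z_{j-1}\big(\|s_j-1\|_{K_j}+h_j\big).$$
Here $a_j$ depends only on $x_{<j}$, and $\|a_j\|\le2h_j$.

Let $U=U(x)\ge0$ have norm one, and put $U_j=\mathbf E[U\mid x_{\le j}]$. By (2.4) and Doob's inequality,
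$$\mathbf E\Big[U\sum_j\sqrt{c_j}\,a_j\Big]=\mathbf E\sum_jU_{j-1}\sqrt{c_j}\,a_j\le2\sqrt\delta\,\Big(\mathbf E\sum_jU_{j-1}^2c_j\Big)^{1/2}\le4\sqrt{\Gamma\delta}.$$
Thus $\|\sum\sqrt{c_j}\,a_j\|\le4\sqrt{\Gamma\delta}$. Also $\|\sum\eta_ja_j\|\le2\eta\sqrt\delta$. Altogether,
$$\xi\le2\sqrt\delta+\tfrac12\delta+4\sqrt{\Gamma\delta}+2\sqrt{\Gamma\delta}\,(1+\xi).$$
As $2\sqrt{\Gamma\delta}\le4\sqrt{\ell\delta}\le\frac12$, we obtain $\xi\le29\sqrt{\ell\delta}<4$.

*Large $\delta$.* Assume $\ell\delta>1/64$. Divide $\{0,\dots,N\}$ into consecutive blocks: a block that begins at $k$ contains all $j\ge k$ with $\sum_{k<i\le j}h_i^2\le1/(64\ell)$. There are at most $1+64\ell\delta$ blocks.

Apply the first case to $\pi^k$, which has the same cross ratio, keeping the factors $s_j$ with $j>k$ in the block and replacing the others by 1. This shows that the maximum of $Z_j^2$ over the block has expectation at most 25 under $\pi$. Hence
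$$\xi^2\le\mathbf E\max_{0\le j\le N}Z_j^2\le25(1+64\ell\delta)\le C\ell\delta.\qquad∎$$

The last lemma bounds the size of a scaling by relative entropy. It is the source of both $\vartheta^{1/2}$ and $\ell^3$ in the main result.

LEMMA 4. *Let $\hat\pi=\pi e^{-F}$ be normalized, where $F(x)=\mathrm{const}+\sum_if_i(x_i)$, $\pi_i(f_i)=0$, and $\max f_i-\min f_i\le\lambda$. Put*
$$J=D(\pi\|\hat\pi)+D(\hat\pi\|\pi),\qquad V=\sum_i\pi_i(f_i^2),$$
$$b_i=\tfrac12\big(f_i(u_i)-f_i(v_i)\big),\qquad \beta_j=\sum_{i>j}g_{ij}b_i .$$
*Then, with $|\cdot|$ the Euclidean norm,*
$$\mathbf E|\beta|^2\le C\kappa^2\vartheta^{1/2}J,\tag{2.6}$$
$$\mathbf E|\beta|^2\le C\ell^3(1+J),\tag{2.7}$$
$$V\le C\ell(J+\kappa^2\ell^2).\tag{2.8}$$

*Proof.* Write $F(x)=m+S$ and $F(y)=m-S$, where $m=\frac12(F(u)+F(v))$ and $S=\sum\epsilon_ib_i$. Since $w$ is even,
$$\rho:=\big\langle e^{-F(x)}-1+F(x)\big\rangle=e^{-m}\langle\cosh S\rangle-1+m.\tag{2.9}$$
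We have $\rho\ge0$ and $\mathbf E\rho=D(\pi\|\hat\pi)\le J$.

Minimizing (2.9) over $m$ gives $\rho\ge\log\langle\cosh S\rangle$, and (2.5) gives $\langle\cosh S\rangle\ge\vartheta^{-1}\prod\cosh b_i$. Since $\tanh t\ge t/(1+t)$ for $t\ge0$, it follows that
$$\sum_i\frac{b_i^2}{2(1+|b_i|)}\le\sum_i\log\cosh b_i\le\lambda+\rho .\tag{2.10}$$
In particular, as $|b_i|\le\lambda$,
$$|b|^2\le2\ell(\lambda+\rho).\tag{2.11}$$

*Proof of (2.6).* Put $q=(\sum_{i<j}b_i^2b_j^2)^{1/2}$. By (2.9),
$$\rho\ge(e^{-m}-1+m)+\tfrac12e^{-m}\langle S^2\rangle .$$
If $m>1$, then $\rho\ge1/e$, and (2.11) gives $|b|^2\le2e\ell^2\rho$. If $m\le1$, then $2e\rho\ge\langle S^2\rangle\ge|b|^2-2gq$. In both cases,
$$|b|^2\le2e\ell^2\rho+2gq\,1_{\{m\le1\}}.\tag{2.12}$$

Next, $J=\mathbf E\phi(F(x))$, where $\phi(t)=t(1-e^{-t})\ge t^2e^{-t/2}$. Under the uniform law of $\epsilon$, the variance of $S^2$ is $4q^2$. The independence of $x$ and $y$, with (2.5), therefore yields
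$$J^2=\mathbf E\big\langle\phi(m+S)\phi(m-S)\big\rangle\ge\mathbf E\Big[e^{-m}\frac M\vartheta\big\langle(m^2-S^2)^2\big\rangle_0\Big]\ge\frac4\vartheta\,\mathbf E\big[e^{-m}Mq^2\big].$$
Hence $\mathbf E[M^{1/2}q\,1_{\{m\le1\}}]\le\vartheta^{1/2}J$.

Multiply (2.12) by $(1+\log M)^2$, which is at most $\ell^2$. Lemma 1 gives $(1+\log M)^2g\le CM^{1/2}$, so
$$\mathbf E\big[(1+\log M)^2|b|^2\big]\le C\ell^4J+C\vartheta^{1/2}J\le C\vartheta^{1/2}J.\tag{2.13}$$
Since $|\beta|\le g|b|$, another use of Lemma 1 proves (2.6).

*Proof of (2.7).* If $\rho>\ell$, then $|\beta|^2\le g^2|b|^2\le C\ell^3\rho$ by (2.11). If $\rho\le\ell$, then (2.10) gives
$$\sum_{|b_i|\le1}b_i^2\le8\ell,\qquad\sum_{|b_i|>1}|b_i|\le8\ell .$$
Estimate the contributions of these two groups to $\beta$ by the two parts of Lemma 1. We get
$$|\beta|\le g\sqrt{8\ell}+8\ell\cdot e\sqrt\ell\le C\ell^{3/2}.$$
Thus $|\beta|^2\le C\ell^3(1+\rho)$ in both cases, and we take expectations.

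*Proof of (2.8).* We have $V=2\mathbf E|b|^2$. Use (2.13) if $\lambda\le1$, and (2.11) with (2.2) if $\lambda\ge1$. ∎

## 3. RELATIVE ENTROPY AND SINKHORN'S ITERATION

### The Iteration

Fix a positive matrix $A$ and positive probability vectors $p_i$ on $X_i$. There is exactly one $\hat B\sim A$ with marginals $p_1,\dots,p_N$; see [1], [18], or [10, Section 2].

Let $A_0\sim A$ be any normalized matrix. A *sweep* takes $A_k$ to $A_{k+1}$ in $N$ steps, one for each index. The step for index $i$ computes the current $i$th marginal $r_i^{(k)}$ and multiplies the matrix by $p_i(x_i)/r_i^{(k)}(x_i)$. The order of the steps may change from sweep to sweep. All these matrices are normalized and have cross ratio $\vartheta=\vartheta(A)$.

We measure the error by
$$D_k=D(\hat B\|A_k).$$
This is the gap in the dual objective studied in [6]. The step for index $i$ lowers $D(\hat B\|\cdot)$ by $\sum p_i\log(p_i/r_i^{(k)})$, which gives the familiar identity [7]
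$$D_k-D_{k+1}=\sum_iD(p_i\|r_i^{(k)}).\tag{3.1}$$

LEMMA 5. *Let $k\ge0$, and write $A_{k+1}(x)=\hat B(x)\exp\sum_if_i(x_i)$. Then for each $i$,*
$$\max f_i-\min f_i\le\min\big\{\lambda,\ 4\sqrt{\vartheta D_k}\big\}.$$

*Proof.* Just after the step for index $i$, the matrix is $B=\hat Be^{f_i+G}$, where $G$ does not depend on $x_i$. Let $B_s$ and $\hat B_s$ be the conditional laws of the other coordinates given $x_i=s$. Both matrices have $i$th marginal $p_i$, so
$$B_s=\hat B_se^{f_i(s)+G},\qquad e^{-f_i(s)}=\hat B_s(e^G).$$
By (2.1), $\hat B_s\le\vartheta\hat B_t$ for all $s,t$. This proves the bound $\lambda$.

Next, $\sum_sp_i(s)H(B_s,\hat B_s)^2=H(B,\hat B)^2\le D_k$. Choose $t$ with $H(B_t,\hat B_t)^2\le D_k$, and move a constant from $f_i$ to $G$ so that $f_i(t)=0$. Then
$$e^{-f_i(s)/2}=\|e^{G/2}\|_{\hat B_s}\le1+\vartheta^{1/2}\|e^{G/2}-1\|_{\hat B_t}\le1+\sqrt{\vartheta D_k}.$$
Interchanging $B$ and $\hat B$ gives the same bound for $e^{f_i(s)/2}$. Hence $|f_i(s)|\le2\sqrt{\vartheta D_k}$. ∎

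### Main Result

THEOREM 1. *There is an absolute constant $C_0$ with the following property. For every $N\ge2$, every positive $N$-dimensional matrix $A$, all positive probability vectors $p_1,\dots,p_N$, and every $k\ge0$,*
$$D_{k+1}\le\gamma D_k,\qquad\text{where}\quad\frac\gamma{1-\gamma}=C_0\,\frac{\kappa^2}{1-\kappa^2},\tag{3.2}$$
*and*
$$\frac{D_{k+1}^2}{1+D_{k+1}}\le C_0\,(1+\log\vartheta)^3\,(D_k-D_{k+1}).\tag{3.3}$$

*Proof.* Number the indices so that the sweep treats them in the order $N,N-1,\dots,1$. We follow it backwards. Put $\pi=\pi^0=A_{k+1}$ and $s_j^2=r_j^{(k)}/p_j$. In the notation of Lemma 3, $\pi^{j-1}$ is then the matrix just after the step for index $j$, so its $j$th marginal is indeed $p_j$. By (3.1),
$$\delta=\sum_jH(p_j,r_j^{(k)})^2\le D_k-D_{k+1}.\tag{3.4}$$

By Lemma 5, we may apply Lemma 4 with $\hat\pi=\hat B$. The centered functions $f_i$ satisfy $|f_i|\le\lambda$, and
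$$D_{k+1}\le J=\pi(F)-\hat B(F)=\sum_i\big(\pi_i(f_i)-p_i(f_i)\big).\tag{3.5}$$
We will prove that
$$J^2\le16\,\delta\,\mathbf E|\beta|^2+C\tau J+C\tau^2,\qquad\text{where }\tau=\kappa^2\ell^3\delta.\tag{3.6}$$

*The case $\ell\delta>1$.* Lemma 3 gives $\eta^2\le C\kappa^2\ell^2\delta$. Since $\|f_i\|_{p_i}\le\|f_i\|_{\pi_i}+\lambda\eta_i$, the relations (3.5) and (2.3) give $J\le2\eta\sqrt V+\lambda\eta^2$. By (2.8),
$$J^2\le C\kappa^2\ell^3\delta\,(J+\kappa^2\ell^2)+C\kappa^4\ell^6\delta^2 .$$
In this case $\kappa^2\ell^2\le\tau$, so (3.6) follows.

*The case $\ell\delta\le1$.* Put $F_j(x)=\sum_{i>j}f_i(x_i)$. Since $p_i(f_i)=\pi^{i-1}(f_i)$, telescoping in (3.5) gives
$$J=\sum_j\big(\pi^{j-1}(F_j)-\pi^j(F_j)\big)=\sum_j\mathbf E\big[Z_{j-1}(x)^2Z_j(y)^2\,(F_j(x)-F_j(y))\big].$$
Define
$$R_j=Z_{j-1}(x)^2Z_{j-1}(y)^2\,\frac{s_j(x_j)^2+s_j(y_j)^2}2,\qquad t_j=\frac{s_j(u_j)^2-s_j(v_j)^2}{s_j(u_j)^2+s_j(v_j)^2}.$$
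Exchanging coordinates does not change $R_j$, so both $R_j$ and $t_j$ are functions of $(u,v)$. Moreover,
$$Z_{j-1}(x)^2Z_j(y)^2=R_j(1-\epsilon_jt_j),\qquad F_j(x)-F_j(y)=2\sum_{i>j}\epsilon_ib_i .$$
Conditioning on $(u,v)$, we obtain the identity
$$J=-2\sum_j\mathbf E[R_jt_j\beta_j].$$

The inequality $(a^2-a'^2)^2\le2(a^2+a'^2)(a-a')^2$ shows that
$$\mathbf E[R_jt_j^2]\le\mathbf E\big[Z_{j-1}(x)^2Z_{j-1}(y)^2(s_j(x_j)-s_j(y_j))^2\big]=2\operatorname{Var}_{p_j}(s_j)\le2h_j^2 .$$
By the Cauchy–Schwarz inequality,
$$J^2\le8\delta\sum_j\mathbf E[R_j\beta_j^2].\tag{3.7}$$

It remains to remove the weights $R_j$. Put
$$W_j=\max_{i\le j}|Z_i-1|,\qquad Y_j=\big[(1+W_j(x))(1+W_j(y))-1\big]^2 .$$
Then $R_j\le2+2Y_j$, and $Y_j$ is adapted to the filtration $\mathcal F_j$ generated by $(x_{\le j},y_{\le j})$. Since $\ell\delta\le1$, Lemma 3 gives
$$\mathbf E\max_jY_j\le(2\xi+\xi^2)^2\le C\ell\delta .$$

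For each $n$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\sum_{j\ge n}\beta_j^2\le g^2\sum_{i>n}b_i^2\le C\kappa^2\ell^2\sum_{i>n}\big(f_i(x_i)^2+f_i(y_i)^2\big).$$
Also $K_i(f_i^2)\le2\pi_i(f_i^2)+2\lambda^2c_i$. By Lemma 2, (2.2), and (2.8),
$$\mathbf E\Big[\sum_{j\ge n}\beta_j^2\,\Big|\,\mathcal F_n\Big]\le C\kappa^2\ell^2(V+\lambda^2\Gamma)\le C\kappa^2\ell^3(J+\kappa^2\ell^2).$$
Now (2.4) and (3.7) yield
$$J^2\le16\,\delta\,\mathbf E|\beta|^2+C\kappa^2\ell^4\delta^2(J+\kappa^2\ell^2).$$
This implies (3.6), because $\ell\delta\le1$.

*Conclusion.* Put $T=\kappa^2\vartheta^{1/2}\delta$, so that $\tau\le CT$. From (3.6) and (2.6) we get $J^2\le CTJ+CT^2$, and hence $J\le CT$. Since $\vartheta^{1/2}\le4/(1-\kappa^2)$, the bounds (3.4) and (3.5) give
$$D_{k+1}\le C\frac{\kappa^2}{1-\kappa^2}(D_k-D_{k+1}),$$
which is (3.2).

From (3.6) and (2.7) we get $J^2\le C\ell^3\delta(1+J)$ when $\tau\le J$. When $\tau>J$ the same inequality is immediate. Since $t^2/(1+t)$ increases for $t\ge0$, this proves (3.3). ∎

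### Error Bounds

For positive vectors, let $d(z,z')=\max\log(z/z')-\min\log(z/z')$ be Hilbert's metric. For $B'=B\prod z_i$, put
$$\Delta(B,B')=\sum_id(z_i,\mathbf 1).$$
When $N=2$ this is the metric of [10]. It equals $d(B,B')$, so two normalized matrices satisfy $e^{-\Delta}\le B'(x)/B(x)\le e^{\Delta}$ for every $x$.

THEOREM 2. *Under the assumptions of Theorem 1, for $0\le j\le k$,*
$$\Delta(A_{k+1},\hat B)\le N\gamma^{(k-j)/2}\Big(\frac{2\vartheta}{1-\gamma}\sum_id(r_i^{(j)},p_i)^2\Big)^{1/2}.\tag{3.8}$$
*For $0<\varepsilon\le1$ and every starting matrix $A_0$,*
$$\Delta(A_k,\hat B)\le\varepsilon\qquad\text{if}\quad k\ge C\vartheta^{1/2}\log(N\vartheta/\varepsilon),\tag{3.9}$$
$$D_k\le\varepsilon\qquad\text{if}\quad k\ge C\ell^3\big(\varepsilon^{-1}+\log(N\ell)\big).\tag{3.10}$$

*Proof.* Lemma 5 gives $\Delta(A_{k+1},\hat B)\le4N\sqrt{\vartheta D_k}$. By (3.2),
$$D_k\le\gamma^{k-j}D_j\le\frac{\gamma^{k-j}}{1-\gamma}(D_j-D_{j+1}).$$
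Hoeffding's lemma [4, Lemma 2.2] states that $\log p(e^\phi)\le p(\phi)+(\max\phi-\min\phi)^2/8$. With $\phi=\log(r/p)$ it gives $D(p\|r)\le d(r,p)^2/8$. Together with (3.1), this proves (3.8).

Lemma 5 also gives $D_1\le\Delta(A_1,\hat B)\le N\lambda$. Since $D_k\le\gamma^{k-1}D_1$ and $(1-\gamma)^{-1}\le C\vartheta^{1/2}$, we obtain (3.9).

By (3.3), at most $1+C_0\ell^3(1+t^{-1})$ sweeps bring the error from at most $2t$ to at most $t$. Summing over the values $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ below $N\lambda$ proves (3.10). ∎

We close with three examples. The first two concern the sharpness of Theorem 1, and the third concerns its hypothesis. The steps are taken in the order $1,\dots,N$.

EXAMPLE 1. Let $X=\{\pm1\}^N$, $0<\kappa<1$, and $\hat B(x)=2^{-N}(1+\kappa x_1x_2)$. This matrix has Birkhoff ratio $\kappa$. On matrices proportional to $\hat B(x)(1+sx_1)(1+tx_2)$, a sweep acts by
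$$(s,t)\mapsto(-\kappa t,\ \kappa^2t).$$
To second order, the entropy error is $\frac12(s^2+2\kappa st+t^2)$. Starting from $s=-\kappa t$ and letting $t\to0$, we find $D_1/D_0\to\kappa^2$. Thus (3.2) fails with any $C_0<1$, for every $N\ge2$ and every $\vartheta>1$. Also $\Delta(A_k,\hat B)\ge2|t|\kappa^{2k}$, so the order $\vartheta^{1/2}\log(1/\varepsilon)$ in (3.9) is necessary for large $\vartheta$.

The ratio $\kappa^2$ of [10] for Hilbert's metric does not itself survive in three dimensions. Take
$$\hat B(x)=\tfrac18\big(1+\alpha(x_1x_2+x_1x_3+x_2x_3)\big),\qquad 0<\alpha<\tfrac1{16}.$$
Then $\kappa\le2\alpha$. For scalings $\prod e^{t_ix_i}$, the linearized step replaces $t_i$ by $-\alpha\sum_{j\ne i}t_j$. The nonzero eigenvalues of the linearized sweep solve $z^2-(3\alpha^2-\alpha^3)z+\alpha^3=0$. Its spectral radius is therefore at least $\alpha^{3/2}>\kappa^2$.

EXAMPLE 2. This example is modeled on the slow quadratic example for cyclic coordinate descent of Sun and Ye [20]. Let $X=\{\pm1\}^N$ with $N$ large, and let $\omega$ be the uniform law on the two constant points. Put
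$$\alpha=N^{-2},\qquad t_i=\tfrac12\sin\frac{2\pi i}N,\qquad \nu_\pm(x)=2^{-N}\prod_i(1\pm t_ix_i),$$
$$A_0=(1-\alpha)\omega+\alpha\nu_+,\qquad \hat B=(1-\alpha)\omega+\alpha\nu_- .$$
The product function $\nu_+/\nu_-$ equals 1 at both constant points, so $A_0=\hat B\nu_+/\nu_-\sim\hat B$. It follows that $D_0=\alpha D(\nu_-\|\nu_+)$, which is of exact order $N^{-1}$. All entries lie between $\alpha4^{-N}$ and 1, so $\ell=O(N)$.

Let $e_i$ be the mean of $x_i$ just before step $i$, minus its target $-\alpha t_i$. Step $i$ multiplies the entries by $1+O(|e_i|)$ and lowers the error by $O(e_i^2)$. Let $\zeta_i$ be the largest relative change from $A_0$ of an entry after $i$ steps.

We have $e_1=2\alpha t_1$. After step $i$ the mean of $x_i$ is on target, so $e_{i+1}$ is the current mean of $x_{i+1}-x_i$ plus $\alpha(t_{i+1}-t_i)$. Since $x_{i+1}-x_i$ vanishes at the constant points,
$$|e_{i+1}|\le2\alpha|t_{i+1}-t_i|+2\alpha\zeta_i\le8\alpha/N+2\alpha\zeta_i .$$
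By induction, $|e_i|\le10\alpha/N$ and $\zeta_i\le C\alpha\le1/N$ for all $i$. Hence $D_0-D_1=O(N^{-5})$, while $D_1^2/(1+D_1)$ is of exact order $N^{-2}$. Thus the exponent 3 in (3.3) cannot be lowered.

EXAMPLE 3. Let $X_i=\{1,\dots,N\}$. Let $\mathcal H(x)$ be the entropy of the empirical distribution of the coordinates of $x$, and put $A=e^{\mathcal H}$. We use the fact that entropy is nearly affine, which also underlies the construction of Ribe [19]. For a set $I$ of $tN$ indices with $0<t<1$,
$$0\le\mathcal H(x)-t\,\mathcal H(x_I)-(1-t)\,\mathcal H(x_{I^c})\le\log2 .$$
Hence $\vartheta(A)\le4$, and Theorem 1 gives a single ratio $\gamma<1$ for all $N$ and all marginals.

On the other hand, a uniformly chosen constant point and a uniformly chosen permutation have the same one-dimensional marginals. On these points $\mathcal H$ equals 0 and $\log N$, respectively. Averaging $\log B$ over the two laws shows that
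$$\max B/\min B\ge N\qquad\text{for every }B\sim A.$$
Thus no choice of scalings represents this family by uniformly bounded costs.
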